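\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of plug-and-play stability\\ for linear models of islanded microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the stability theorem of Riverso, Sarzo and Ferrari-Trecate for Islanded microGrids (ImGs) under Plug-and-Play (PnP) control. The setting is theirs: a linear model with quasi-stationary lines and arbitrary topology, loads acting as disturbances, and local state feedback with integrators. Their theorem assumes a strict local Lyapunov inequality with a structured matrix, and neglects the resistive part of the couplings. We observe that this inequality has no solutions. We therefore prove the theorem under a weaker inequality, which is strict only in the directions of the control input and is always feasible. The proof consists of one estimate and two substitutions in a left-eigenvector equation, and it uses no invariance principle. With one more term in the local inequality, the same proof applies when no coupling is neglected.
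\end{abstract}

\section{Introduction}

An Islanded microGrid (ImG) is a network of Distributed Generation Units (DGUs) that must regulate voltage and frequency without the help of a main grid. Plug-and-Play (PnP) control aims at certifying stability of the network through conditions that each DGU can check locally. Riverso, Sarzo and Ferrari-Trecate \cite{RSF} obtained such a certificate for meshed ImGs with Quasi-Stationary Lines (QSL), building on the neutral interactions of \cite{Lunze}. Their main result, Proposition~3 in \cite{RSF}, deduces asymptotic stability from three hypotheses: equal shunt capacitances, a strict local Lyapunov inequality with a structured matrix, and negligible resistive couplings.

The argument in \cite{RSF} is brief because the local inequality is strict. However, the integrators prevent this inequality from ever holding (Proposition~\ref{prop:feas} below). A version of the theorem that applies to an actual controller must start from a semidefinite inequality, and the real work is then to exclude undamped oscillations of the network.

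This work was carried out for line-independent designs by Tucci, Riverso and Ferrari-Trecate in the DC case \cite{TRF}, and by Tucci and Ferrari-Trecate in the AC case \cite{TF}. The latter is the closest result to ours. Both papers show that their own local inequalities cannot be strict. They then derive the structure of the local dissipation matrices, identify a graph Laplacian in the couplings, and apply LaSalle's invariance principle. Dynamic lines have been treated through passivity in \cite{NF,Strehle}, and \cite{Strehle} also concludes by LaSalle's principle. In \cite{Watson} the integrator is modified by a virtual impedance so as to obtain output-strict passivity.

In this paper we avoid the study of invariant sets by looking at \emph{left} eigenvectors. We assume that each structured Lyapunov inequality is strict in the directions of the control input. A left eigenvector of a mode that does not decay then has no component on the filter currents. Since currents drive voltages and voltages drive integrators, its other components vanish as well. Under this local assumption, a single proof covers the approximate QSL model of \cite{RSF} and the exact one of \cite{TF}. It contains the stability theorems of both papers as special cases.

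The ingredients have the following origins. The structured Lyapunov matrices and the cancellation of reactive couplings are from \cite{RSF}. The weighting by capacitances and the compensation of resistive couplings are from \cite{TRF,TF}. The eigenvector argument is the classical one behind the Hautus test \cite{Hautus} and the Chen--Wimmer inertia theorem (see Theorem~1 in \cite{CDS}). Our contribution is to state the local condition in a form to which this argument applies directly. None of these results is invoked in the proofs.

The paper is organized as follows. Section~\ref{sec:model} recalls the model. Section~\ref{sec:pnp} proves stability and discusses feasibility of the local conditions. Section~\ref{sec:concl} concludes. Appendix~\ref{app:ex} shows that rescaling the Lyapunov matrices does not make couplings negligible, and Appendix~\ref{app:lines} treats dynamic lines.

\section{Microgrid model}
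\label{sec:model}

We use the model of \cite{RSF}. DGUs are indexed by $\DD=\{1,\dots,N\}$, and $\NN_i\subset\DD\setminus\{i\}$ is the set of DGUs joined to DGU $i$ by a line. The resulting undirected graph is arbitrary. In a $dq$ frame rotating at speed $\omega_0>0$, let $V_i,I_{ti},I_{Li},u_i\in\Rset^2$ be the output voltage, filter current, load current and converter voltage of DGU $i$. Let $I_{ij}=-I_{ji}$ be the current that it receives from DGU $j$. With $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, the circuit equations are
\begin{subequations}
\label{eq:circuit}
\begin{align}
C_{ti}\dot V_i&=\omega_0C_{ti}JV_i+k_iI_{ti}-I_{Li}+\textstyle\sum_{j\in\NN_i}I_{ij},\\
L_{ti}\dot I_{ti}&=\omega_0L_{ti}JI_{ti}-R_{ti}I_{ti}-k_iV_i+u_i,\\
L_{ij}\dot I_{ij}&=\omega_0L_{ij}JI_{ij}-R_{ij}I_{ij}+V_j-V_i.\label{eq:line}
\end{align}
\end{subequations}
The parameters $C_{ti}$, $L_{ti}$, $k_i$ and $L_{ij}=L_{ji}$ are positive, while $R_{ti}$ and $R_{ij}=R_{ji}$ are nonnegative. Load currents are exogenous.

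The QSL model replaces the left-hand side of \eqref{eq:line} by zero, which gives
\[
I_{ij}=(g_{ij}I_2+b_{ij}J)(V_j-V_i),\qquad
g_{ij}=\frac{R_{ij}}{Z_{ij}^2},\quad b_{ij}=\frac{\omega_0L_{ij}}{Z_{ij}^2},\quad Z_{ij}^2=R_{ij}^2+\omega_0^2L_{ij}^2,
\]
where $I_2$ is the $2\times2$ identity. We write $g_i=\sum_{j\in\NN_i}g_{ij}$ and $b_i=\sum_{j\in\NN_i}b_{ij}$.

\section{Plug-and-Play decentralized voltage control}
\label{sec:pnp}

\subsection{Control scheme with integrators}

Each DGU has an integrator $\dot v_i=V_{\mathrm{ref},i}-V_i$ and a controller $u_i=K_ix_i$, where $x_i=(V_i,I_{ti},v_i)\in\Rset^6$ and $K_i\in\Rset^{2\times6}$. Loads and references enter additively, so we set them to zero when studying stability. Then
\[
\dot x_i=F_ix_i+\sum_{j\in\NN_i}\hat A_{ij}x_j,\qquad F_i=\hat A_{ii}+\hat B_iK_i,
\]
with the following matrices, written in $2\times2$ blocks:
\begin{equation}
\label{eq:Aii}
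\hat A_{ii}=\begin{bmatrix}
\omega_0J-\frac{1}{C_{ti}}(g_iI_2+b_iJ)&\frac{k_i}{C_{ti}}I_2&0\\[3pt]
-\frac{k_i}{L_{ti}}I_2&\omega_0J-\frac{R_{ti}}{L_{ti}}I_2&0\\[3pt]
-I_2&0&0\end{bmatrix},\qquad
\hat B_i=\begin{bmatrix}0\\[3pt] \frac1{L_{ti}}I_2\\[3pt]0\end{bmatrix},
\end{equation}
\begin{equation}
\label{eq:Aij}
\hat A_{ij}=\frac1{C_{ti}}\diag(\theta g_{ij}I_2+b_{ij}J,\,0,\,0),\qquad\theta\in\{0,1\}.
\end{equation}
The value $\theta=1$ gives the exact QSL model. The value $\theta=0$ deletes the diagonal entries of the couplings and leaves $\hat A_{ii}$ unchanged. This is the approximation made in the proof of Proposition~3 in \cite{RSF}. We treat the two cases together.

Let $\mbf{\hat A}$ have blocks $\hat A_{ii}$ and $\hat A_{ij}$, with $\hat A_{ij}=0$ if $i\ne j$ are not neighbours. Let $\mbf{\hat A_C}$ be its off-diagonal part. With $\mbf{\hat B}=\diag(\hat B_i)$ and $\mbf K=\diag(K_i)$, the closed-loop ImG is
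\begin{equation}
\label{eq:closed}
\dot{\mbf x}=\mbf{Fx},\qquad\mbf F=\mbf{\hat A}+\mbf{\hat BK}.
\end{equation}
If \eqref{eq:closed} is asymptotically stable, constant loads and references produce a unique, globally attractive equilibrium. There $\dot v_i=0$, so every voltage has the prescribed $dq$ components, and hence frequency $\omega_0$.

\subsection{Stability from local conditions}

Given symmetric matrices $P_i\in\Rset^{6\times6}$, we set
\[
Q_i=F_i^TP_i+P_iF_i,\qquad\mbf P=\diag(P_i),\qquad\mbf Q=\mbf F^T\mbf P+\mbf{PF},\qquad E=\diag(I_2,0,0).
\]

\begin{defn}[\cite{Lunze,RSF}]
The interactions are called \emph{neutral} when $\mbf{\hat A_C}=\mbf{SP}$ for some skew-symmetric $\mbf S$.
\end{defn}

\begin{assum}
\label{ass:main}
There is $\sigma>0$ such that, for every $i\in\DD$, one can find $\varepsilon_i>0$ and a symmetric $\tilde P_i\in\Rset^{4\times4}$ with
\begin{gather}
P_i=\diag(\sigma C_{ti}I_2,\tilde P_i)>0,\label{eq:P}\\
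Q_i+2\theta\sigma g_iE\le-\varepsilon_iP_i\hat B_i\hat B_i^TP_i.\label{eq:local}
\end{gather}
\end{assum}

For $\theta=0$, inequality \eqref{eq:local} is a weakening of $Q_i<0$. We show in Section~\ref{sec:design} that Assumption~\ref{ass:main} can always be fulfilled.

\begin{prop}
\label{prop:main}
Under Assumption~\ref{ass:main}, system \eqref{eq:closed} is asymptotically stable. If $\theta=0$, the interactions are also neutral.
\end{prop}

\begin{proof}
\emph{Step 1.} By \eqref{eq:Aij}, \eqref{eq:P} and $J^T=-J$, for neighbours $i,j$ we have
\begin{equation}
\label{eq:cancel}
P_i\hat A_{ij}+\hat A_{ji}^TP_j=2\theta\sigma g_{ij}E.
\end{equation}
For $\theta=0$ this says that $\mbf{P\hat A_C}$ is skew-symmetric. Then so is $\mbf S=\mbf P^{-1}(\mbf{P\hat A_C})\mbf P^{-1}$, which proves neutrality. For either $\theta$, let $\varepsilon=\min_i\varepsilon_i$. Since $2\re V_i^*V_j\le\|V_i\|^2+\|V_j\|^2$ and $g_{ij}=g_{ji}\ge0$, every complex vector $\mbf x$ satisfies
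\begin{equation}
\label{eq:global}
\mbf x^*\mbf{Qx}\le\sum_{i\in\DD}x_i^*(Q_i+2\theta\sigma g_iE)x_i\le-\varepsilon\|\mbf{\hat B}^T\mbf{Px}\|^2.
\end{equation}

\emph{Step 2.} Suppose that $\mbf F^T\mbf p=\lambda\mbf p$ with $\re\lambda\ge0$, and split $\mbf p$ into blocks $(p_i^V,p_i^I,p_i^v)$ like the state. For $\mbf x=\mbf P^{-1}\mbf p$ we have $\mbf x^*\mbf{Qx}=2(\re\lambda)\,\mbf x^*\mbf{Px}\ge0$. Hence \eqref{eq:global} gives $\mbf{\hat B}^T\mbf p=0$. This means that all $p_i^I$ vanish, and it implies $\mbf{\hat A}^T\mbf p=\lambda\mbf p$. By \eqref{eq:Aii} and \eqref{eq:Aij}, the current components of this equation now read $\frac{k_i}{C_{ti}}p_i^V=0$, so all $p_i^V$ vanish. The voltage components then read $-p_i^v=0$. Thus $\mbf p=0$, and $\mbf F$ has no eigenvalue with $\re\lambda\ge0$.
\end{proof}

\begin{cor}[Proposition~3 in \cite{RSF}]
\label{cor:RSF}
Suppose that, for all $i\in\DD$,
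\begin{enumerate}[(i)]
\item $C_{ti}=C_s$;
\item $Q_i<0$ for a matrix $P_i=\diag(\eta I_2,\tilde P_i)\ge0$, where $\eta>0$ does not depend on $i$;
\item the quantities $\eta R_{ij}/(C_sZ_{ij}^2)$ are neglected in the couplings, i.e.\ $\theta=0$.
\end{enumerate}
Then the interactions are neutral and \eqref{eq:closed} is asymptotically stable. Stability also holds for $\theta=1$ if (iii) is replaced by the bound $2\sum_{j\in\NN_i}\eta R_{ij}/(C_sZ_{ij}^2)<\lambda_{\min}(-Q_i)$.
\end{cor}

\begin{proof}
If $P_ix=0$ then $x^TQ_ix=0$, so (ii) forces $P_i>0$. Take $\sigma=\eta/C_s$. In both cases the left-hand side of \eqref{eq:local} is negative definite, so \eqref{eq:local} holds for small $\varepsilon_i$, and Proposition~\ref{prop:main} applies.
\end{proof}

\begin{rmk}
Under the literal hypotheses (i)--(iii), identity \eqref{eq:cancel} is already the whole proof, since it gives $\mbf Q=\diag(Q_i)<0$. Step~2 is what allows hypotheses that can be met. It is short because, in the variable $\mbf p=\mbf{Px}$, zero dissipation forces certain coordinates to vanish, and the gains then drop out of the eigenvector equation. One never needs the entries of $K_i$ or $\tilde P_i$, the kernel of $Q_i$, or any property of the graph.
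\end{rmk}

\subsection{Design of local controllers}
\label{sec:design}

The next result explains why hypothesis (ii) had to be weakened, and shows that the weakening is sufficient.

\begin{prop}
\label{prop:feas}
Let the electrical parameters be as in Section~\ref{sec:model}.
\begin{enumerate}[(a)]
\item No gain $K_i$ and no matrix $P_i$ of the form \eqref{eq:P} satisfy $Q_i<0$.
\item For every $\sigma>0$ and both values of $\theta$, Assumption~\ref{ass:main} is fulfilled by the gains
\begin{equation}
\label{eq:gain}
K_i=\begin{bmatrix}(k_i+fL_{ti})I_2&\ (R_{ti}-\kappa L_{ti})I_2-\omega_0L_{ti}J&\ \kappa L_{ti}I_2\end{bmatrix}
\end{equation}
with $f=-2$ and any $\kappa>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $x=P_i^{-1}(0,0,w)$ with $w\in\Rset^2\setminus\{0\}$. By \eqref{eq:P}, the voltage component $V$ of $x$ is zero. The last block row of $F_i$ is $[-I_2\ \,0\ \,0]$, so $x^TQ_ix=2(P_ix)^TF_ix=-2w^TV=0$.

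(b) Put $Y_i=P_i^{-1}$. Multiplying \eqref{eq:local} on both sides by $Y_i$ gives the equivalent inequality
\begin{equation}
\label{eq:dual}
M_i:=F_iY_i+Y_iF_i^T+\frac{2\theta g_i}{\sigma C_{ti}^2}E\le-\varepsilon_i\hat B_i\hat B_i^T=-\frac{\varepsilon_i}{L_{ti}^2}\diag(0,I_2,0).
\end{equation}
With \eqref{eq:gain}, the second block row of $F_i$ is $[fI_2\ \,{-\kappa I_2}\ \,\kappa I_2]$. Let $\beta_i=k_i/C_{ti}$ and choose
\[
Y_i=\frac1{\sigma C_{ti}}\begin{bmatrix}1&0&0\\0&2/\beta_i&1/\beta_i\\0&1/\beta_i&1/\beta_i\end{bmatrix}\otimes I_2>0,
\]
whose inverse has the form \eqref{eq:P}. For any $f$ and $\kappa$, multiplication yields
\begin{equation}
\label{eq:M}
M_i=\frac1{\sigma C_{ti}}\begin{bmatrix}-2(1-\theta)g_i/C_{ti}&2+f&0\\2+f&-2\kappa/\beta_i&0\\0&0&0\end{bmatrix}\otimes I_2.
\end{equation}
If $f=-2$ and $\kappa>0$, then \eqref{eq:dual} holds for small $\varepsilon_i$.
\end{proof}

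The obstruction in (a) is the zero integrator block that can also be seen in equation~(27) of \cite{TF}. It persists when the line terms are included in $\hat A_{ii}$, as they are in \cite{RSF}. It concerns exact solutions, and says nothing against the closed-loop eigenvalues computed numerically in \cite{RSF}.

\begin{rmk}
For $\theta=0$, Assumption~\ref{ass:main} includes every solution of $Q_i\le0$ with the structure \eqref{eq:P} that is as strict as possible. Indeed, by the proof of (a), the kernel of $M_i\le0$ contains all vectors $(0,0,w)$. If it contains nothing else, then \eqref{eq:dual} holds for small $\varepsilon_i$. On the other hand, $\varepsilon_i=0$ cannot be allowed. The choice $f=-2$, $\kappa=0$ gives $M_i\le0$, but $\mbf F$ is then singular because its integrator columns are zero.
\end{rmk}

As in \cite{RSF}, the substitution $G_i=K_iY_i$ turns \eqref{eq:dual} into a linear matrix inequality, here in the unknowns $(Y_i,G_i,\varepsilon_i)$. Hence gains other than \eqref{eq:gain} can be found by convex optimization.

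\subsection{Plug-and-Play operations}
\label{sec:ops}

Condition \eqref{eq:local} involves only $\sigma$, DGU $i$ and its incident lines. When a DGU is added, it must fulfil this condition. When a DGU is added or removed, its neighbours are the only other units whose conditions may change.

For $\theta=1$ even the neighbours are unaffected. Let $F_i^0$ be obtained from $F_i$ by setting $g_i=b_i=0$. Then
\begin{equation}
\label{eq:linefree}
Q_i+2\sigma g_iE=(F_i^0)^TP_i+P_iF_i^0,
\end{equation}
which contains no line parameter. The design of \cite{TF}, where $k_i=1$, uses matrices \eqref{eq:P} and enforces $F_i^0Y_i+Y_i(F_i^0)^T=\diag(0,W_i,0)$ with $W_i<0$. This implies \eqref{eq:dual}, so Theorem~1 in \cite{TF} also follows from Proposition~\ref{prop:main}.

\section{Conclusions}
\label{sec:concl}

For the linear QSL model of an ImG, we showed that structured local Lyapunov inequalities imply asymptotic stability as soon as they are strict in the input directions. The proof uses only the symmetry of the lines and the chain from input to current, voltage and integrator. It yields the theorem of \cite{RSF} under a weaker hypothesis that, unlike the original one, can always be satisfied. Nonlinear loads and converter saturation are outside its scope; for these we refer to \cite{Strehle}.

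\appendix

\section{Relevance of the neglected couplings}
\label{app:ex}

In \cite{RSF} it is suggested that the approximation $\theta=0$ can be justified by choosing $\eta=\sigma C_s$ small. For fixed gains, however, this only rescales the Lyapunov function. The following example shows that no such smallness condition can replace the term $2\theta\sigma g_iE$ in \eqref{eq:local}.

\begin{prop}
Consider two identical DGUs joined by a line with $R_{12}>0$. There are gains that fulfil Assumption~\ref{ass:main} with $\theta=0$ for every $\sigma>0$, and for which the exact model $\theta=1$ is unstable.
\end{prop}

\begin{proof}
Use \eqref{eq:gain} in both units, with $f=0$ and $\kappa>k_1/g_{12}$. For $\theta=0$, the leading $2\times2$ submatrix of the $3\times3$ matrix in \eqref{eq:M} has negative diagonal entries and determinant $4(\kappa g_{12}/k_1-1)>0$. It is therefore negative definite, and \eqref{eq:dual} holds for every $\sigma$ with a small $\varepsilon_i$.

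For $\theta=1$, the subspace $x_1=x_2$ is invariant and the line current vanishes on it. Identify $\Rset^2$ with $\mathbb C$, so that $J$ acts as $-\jj$, and let $\beta=\beta_1$. On this subspace,
\[
\dot V=-\jj\omega_0V+\beta I_t,\qquad\dot I_t=-\kappa I_t+\kappa v,\qquad\dot v=-V,
\]
with characteristic polynomial $s^3+(\kappa+\jj\omega_0)s^2+\jj\omega_0\kappa s+\beta\kappa$. Its roots $\lambda_1,\lambda_2,\lambda_3$ are nonzero, and
\[
\sum_m\re\lambda_m=-\kappa<0,\qquad
\sum_m\frac{\re\lambda_m}{|\lambda_m|^2}=\re\sum_m\frac1{\lambda_m}=\re\frac{-\jj\omega_0}{\beta}=0.
\]
The first relation gives a root with negative real part. The second then gives a root with positive real part.
\end{proof}

\section{Dynamic lines}
\label{app:lines}

Stability without the QSL approximation has been studied in \cite{NF,Strehle}. The argument of Section~\ref{sec:pnp} extends to this case with one more term.

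\begin{prop}
If Assumption~\ref{ass:main} holds with $\theta=1$ and all line resistances are positive, then model \eqref{eq:circuit}, with the same integrators and gains, is asymptotically stable.
\end{prop}

\begin{proof}
Append one current $I_{ij}$ per line to $\mbf x$, a block $\sigma L_{ij}I_2$ to $\mbf P$, and a zero block row to $\mbf{\hat B}$. Let $\mbf F$ and $\mbf Q$ refer to the enlarged system. In $\mbf x^*\mbf{Qx}$, each line contributes the cross terms
\[
2\sigma\re\big[(V_i-V_j)^*I_{ij}+I_{ij}^*(V_j-V_i)\big]=0.
\]
Hence, by \eqref{eq:linefree} and \eqref{eq:local},
\[
\mbf x^*\mbf{Qx}\le-\varepsilon\|\mbf{\hat B}^T\mbf{Px}\|^2-2\sigma\sum_{\text{lines}}R_{ij}\|I_{ij}\|^2.
\]
In Step~2 of the proof of Proposition~\ref{prop:main}, this forces all $p_i^I$ to vanish, together with the line components of $\mbf x$ and hence of $\mbf p=\mbf{Px}$. The same two substitutions then give $p_i^V=0$ and $p_i^v=0$.
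\end{proof}

\end{document}
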